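\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\def\N{\mathcal{N}}
\def\G{\mathcal{G}}
\def\E{\mathbb{E}}
\def\Tr{\operatorname{Tr}}

\begin{document}

\title{A Threshold for Gaussian Superposition Coding\\ on Non-Degraded Bosonic Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two receivers who observe a bosonic mode through phase-insensitive Gaussian channels need not be comparable. When one collects more light and the other sees less noise, it can happen that neither is able to simulate the other. The signal and idler of a parametric amplifier are an example, once the signal is sufficiently attenuated. Here we study the classical capacity regions of these non-degraded broadcast channels. To a channel with gain $\tau$ and $\nu$ noise photons we assign the number $h=\nu(\nu+1)\ln(1+1/\nu)/\tau$. First, suppose that the receiver with the larger gain does not have the larger $h$. We prove that Gaussian superposition coding then achieves the capacity region at every energy, provided that either the codewords are restricted to mixtures of coherent states or $\nu/\tau\geq13$ for both receivers. In the latter case arbitrary entangled codewords are allowed. The converse rests on a sharp multi-mode entropy inequality between two outputs that are not connected by any channel. Second, we prove that the threshold is exact: when the order of the two values of $h$ is reversed, non-Gaussian ensembles of coherent states achieve rates beyond Gaussian superposition coding at all sufficiently low energies. Third, for every $K$ we construct a $K$-receiver channel and an energy for which on-off keying with photodetection beats Gaussian superposition coding by a factor arbitrarily close to $K$.
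\end{abstract}

\maketitle

\section{Introduction}

The Gaussian broadcast channel is one of the few networks whose capacity region is completely understood in classical information theory. With a scalar input, the receivers are ordered by their signal-to-noise ratios, and a superposition of Gaussian codebooks is optimal \cite{Bergmans}. Gaussian codebooks remain optimal with vector inputs \cite{WSS}. It is natural to ask whether the same is true when the signal is a quantized electromagnetic field.

Work on the bosonic problem has concentrated on \textit{degraded} channels, in which one receiver can simulate the other. Guha, Shapiro, and Erkmen reduced the converse for the beamsplitter to a minimum output-entropy conjecture \cite{GSE}. Qi and Wilde determined the capacity region for the two outputs of a quantum-limited amplifier \cite{QW}, using the single-mode theorem of \cite{DTG}. Multi-mode versions of that theorem are now available for entanglement-breaking channels \cite{DP}, for additive noise \cite{BM}, and, through the entropy photon-number inequality (EPnI), for all thermal attenuators \cite{EPnI}. Each of these theorems compares the input of a channel with its output, and so a converse based on them needs a degrading map. Qi and Wilde pointed out this limitation of their method and left non-degradable channels open.

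The limitation already matters for a single mode. Loss and thermal noise are inequivalent impairments of a quantum signal, and a bright, noisy receiver can be incomparable with a dim, quiet one. Enough loss on the signal arm turns the amplifier of \cite{QW} into such a channel. To our knowledge, no capacity region had been determined for a pair of this kind.

In this paper, we find that these channels fall into two classes, separated by an explicit threshold. On one side, we prove that Gaussian superposition coding is optimal at every energy. This holds for every such pair if the sender uses mixtures of coherent states. It holds for an unrestricted quantum sender if the noise referred to the input is at least $13$ photons, and also under two other conditions, one of which admits channels that do not break entanglement. The result extends to chains with any number of receivers. Its main ingredient is a new minimum output-entropy theorem, in which the entropy of one output is fixed and that of an incomparable output is minimized.

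On the other side of the threshold, we prove that Gaussian superposition coding is strictly suboptimal at low energy, and for some pairs at every energy. The loss can be large. There are phase-insensitive channels on which, at a suitably low energy, $K$ receivers simultaneously obtain almost their full single-user capacities, while Gaussian superposition coding does essentially no better than time sharing. Thus the optimality of Gaussian superposition coding for scalar broadcast channels does not survive quantization.

The rest of the paper proceeds as follows. Section~\ref{sec:entropy} states and proves the entropy theorem, with some estimates deferred to the appendices. Section~\ref{sec:broadcast} derives the capacity regions. Section~\ref{sec:nongauss} shows that the threshold is exact, evaluates it for the amplifier, and constructs the $K$-receiver example. Section~\ref{sec:discussion} relates our methods to earlier ones, and Section~\ref{sec:conclusion} lists what remains open.

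\section{Minimum output-entropy theorem for non-degraded pairs}
\label{sec:entropy}

All logarithms are natural. We write $\theta_x$ for the thermal state with mean photon number $x$, whose entropy is $g(x)=(x+1)\ln(x+1)-x\ln x$. The logarithmic mean is
\begin{equation}
\ell(u,v)\equiv\frac{v-u}{\ln v-\ln u}=\int_0^1u^{1-t}v^t\,dt~.
\end{equation}

A single-mode phase-insensitive Gaussian channel $\N$ has a gain $\tau>0$ and a noise $\nu\geq\max\{0,\tau-1\}$. It maps the coherent state $|\alpha\rangle$ to $\theta_\nu$ displaced by $\sqrt\tau\alpha$. We describe it by its \textit{noise interval} $[a,b]$, where
\begin{equation}
a\equiv\nu/\tau~,\qquad b\equiv(\nu+1)/\tau\geq1~.
\end{equation}
The output of a phase-conjugating channel is the transpose of the output of the channel above with the same $\tau$ and $\nu$. Transposition preserves entropies and maps measurements to measurements, so our results cover phase-conjugating receivers as well.

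A map taking the output of $\N_1$ to that of $\N_2$ must have gain $\tau_2/\tau_1$ and noise $\tau_2(a_2-a_1)$. It is a channel exactly when $a_1\leq a_2$ and $b_1\leq b_2$. A pair is therefore non-degraded exactly when, after relabeling, it is \textit{nested}:
\begin{equation}
a_2<a_1<b_1<b_2~.\label{eq:nested}
\end{equation}
Here receiver 1 is the bright, noisy one and receiver 2 is the dim, quiet one.

For $x>-a$, put $A\equiv x+a$ and $B\equiv x+b$, and define
\begin{equation}
L(x)\equiv\ell(A,B)~,\quad G(x)\equiv\sqrt{AB}~,\quad\beta(x)\equiv\tfrac12\ln\frac BA~,\quad h(x)\equiv\frac{AB}{L(x)}~.
\end{equation}
We abbreviate $h\equiv h(0)=\nu(\nu+1)\ln(1+1/\nu)/\tau$, with $h=L(0)=0$ if $\nu=0$. The classical capacity of $\N$ at mean photon number $x$ is \cite{GGCH}
\begin{equation}
\varphi(x)\equiv g(\tau x+\nu)-g(\nu)~,\qquad\text{with}\quad\varphi'(x)=1/L(x)~.
\end{equation}
For an $n$-mode state $\rho$, let $\Delta(\rho)\equiv\frac1nH(\N^{\otimes n}(\rho))-g(\nu)$. This quantity is non-negative \cite{GGCH}, and $\Delta(\theta_x^{\otimes n})=\varphi(x)$. A subscript on any of these symbols indicates the channel.

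\begin{theorem}\label{thm:entropy}
Let $\N_1,\N_2$ be nested as in \eqref{eq:nested}, with $h_1\leq h_2$, and let $\rho$ be a finite-energy state of $n$ modes. Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] $\rho$ is a mixture of $n$-mode coherent states;
\item[(b)] $a_2\geq13$;
\item[(c)] $a_2>1$ and $h_1(-1)\leq h_2(-1)$;
\item[(d)] $h_2\geq8b_1$.
\end{enumerate}
Then for every $x\geq0$,
\begin{equation}
L_2(x)\left[\Delta_2(\rho)-\varphi_2(x)\right]\geq L_1(x)\left[\Delta_1(\rho)-\varphi_1(x)\right]~.\label{eq:main}
\end{equation}
In particular, $\Delta_1(\rho)=\varphi_1(x)$ implies $\Delta_2(\rho)\geq\varphi_2(x)$, with equality for $\rho=\theta_x^{\otimes n}$.
\end{theorem}

The hypotheses force $a_2>0$, so by continuity we may fix $x>0$. Write $\theta\equiv\theta_x^{\otimes n}$. If $\rho$ has $N_\rho$ photons per mode, then
\begin{equation}
\tfrac1nL(x)\,D\!\left(\N^{\otimes n}(\rho)\Vert\N^{\otimes n}(\theta)\right)=L(x)\left[\varphi(x)-\Delta(\rho)\right]+N_\rho-x~.\label{eq:relent}
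\end{equation}
Thus we have to show that the left-hand side is no larger for $\N_2$ than for $\N_1$.

It suffices to treat \textit{regular} states, by which we mean that $\epsilon\theta\leq\rho\leq\theta/\epsilon$ for some $\epsilon>0$. Indeed, we can truncate the photon number, or in case (a) restrict the mixing measure to a ball, and then mix in a small amount of $\theta$. The resulting states are regular, because $\langle\alpha|\theta^{-1}|\alpha\rangle$ is bounded on balls. They converge to $\rho$ with bounded energy, and so the output entropies converge \cite{Winter}.

\subsection{Entropy production as a dual norm}

We use the functional calculus of Pusz and Woronowicz \cite{PW}. Two positive quadratic forms $P,Q$ on a complex vector space can be represented by commuting bounded operators on a Hilbert space in which the vector space has dense image. For a continuous function $M(u,v)$ that is homogeneous of degree one, this defines a form $M(P,Q)$ that does not depend on the representation. In particular, the calculus respects composition of functions. If $t\mapsto M(1,t)$ is non-negative and operator monotone, we call $M$ an operator mean. In that case $M(P,Q)$ is an integral of parallel sums, and so it is increasing in both arguments and superadditive in the pair $(P,Q)$ \cite{PW,KA}. The function $\ell$ is an operator mean.

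Let $\rho$ be regular, let $\omega\equiv\N^{\otimes n}(\rho)$, and let $\hat D(\xi)$ be the displacement operators. For a finitely supported function $f$ on $\mathbb C^n$, define the output operators
\begin{equation}
Z_\xi\equiv e^{(a+b)|\xi|^2/2}\,\hat D(\xi/\sqrt\tau)~,\qquad Z_f\equiv\sum_\xi f(\xi)Z_\xi~.
\end{equation}
The normalization is chosen so that $\Tr[\omega Z_\xi]=\chi(\xi)\equiv e^{|\xi|^2/2}\Tr[\rho\hat D(\xi)]$, which does not depend on the channel. Introduce the positive semidefinite kernels $p\equiv\xi\cdot\bar\zeta$ and $q\equiv\bar\xi\cdot\zeta$. The Weyl relations give
\begin{equation}
\Tr[\omega Z_\xi^\dagger Z_\zeta]=\chi(\zeta-\xi)\,e^{ap+bq}~,\qquad\Tr[\omega Z_\zeta Z_\xi^\dagger]=\chi(\zeta-\xi)\,e^{bp+aq}~.\label{eq:kernels}
\end{equation}
We therefore consider the family of forms
\begin{equation}
F_{c,d}(f)\equiv\sum_{\xi,\zeta}\overline{f(\xi)}f(\zeta)\,\chi(\zeta-\xi)\,e^{cp+dq}~.
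\end{equation}
It depends only on $\rho$, and each channel selects two of its members, $P\equiv F_{a,b}$ and $Q\equiv F_{b,a}$. In an eigenbasis of $\omega$, with eigenvalues $\lambda_k>0$,
\begin{equation}
P(f)=\sum_{k,l}\lambda_l|(Z_f)_{kl}|^2~,\qquad Q(f)=\sum_{k,l}\lambda_k|(Z_f)_{kl}|^2~.
\end{equation}
The operators $Z_f$ are dense among the matrices $Z$ with $\sum_{k,l}(\lambda_k+\lambda_l)|Z_{kl}|^2<\infty$. To see this, note that if $Z$ is orthogonal to all of them, then the trace-class operator $\omega Z+Z\omega$ has zero characteristic function. It follows that
\begin{equation}
\mathcal E\equiv\ell\!\left(\frac{BP}L,\frac{AQ}L\right)\qquad\text{satisfies}\qquad\mathcal E(f)=\frac1L\sum_{k,l}\ell(B\lambda_l,A\lambda_k)\,|(Z_f)_{kl}|^2~.\label{eq:form}
\end{equation}
In this section $A$, $B$, $L$, and $\beta$ are evaluated at the fixed $x$ unless another argument is shown.

\begin{lemma}\label{lem:flow}
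Let $\rho$ be regular, and let $\rho_t$ be the result of mixing it with $\theta$ on beamsplitters of transmissivity $e^{-t}$. Then
\begin{equation}
L\,D\!\left(\N^{\otimes n}(\rho)\Vert\N^{\otimes n}(\theta)\right)=\int_0^\infty\sum_{i=1}^n\sup_f\left[2\operatorname{Re}\Gamma_i(f)-\mathcal E(f)\right]dt~,\label{eq:dual}
\end{equation}
where $\mathcal E$ is built from $\rho_t$, and the antilinear functionals $\Gamma_i$ depend on $\rho_t$ and $x$ but not on $\N$.
\end{lemma}

\begin{proof}
Let $\sigma\equiv\N^{\otimes n}(\theta)$, and let $\hat b_i$ be the output annihilation operators. The output $\omega_t=\N^{\otimes n}(\rho_t)$ relaxes to $\sigma$ under the Lindblad equation with jump operators $\sqrt{\tau B}\,\hat b_i$ and $\sqrt{\tau A}\,\hat b_i^\dagger$. We have $\epsilon\sigma\leq\omega_t\leq\sigma/\epsilon$ for all $t$. Hence $\omega_t$ has bounded moments of every order and is continuously differentiable in trace norm, and $V_t\equiv\ln\omega_t-\ln\sigma$ is uniformly bounded and weakly continuous.

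By positivity of relative entropy, $D(\omega_{t'}\Vert\sigma)-D(\omega_t\Vert\sigma)$ lies between $\Tr[(\omega_{t'}-\omega_t)V_t]$ and $\Tr[(\omega_{t'}-\omega_t)V_{t'}]$. The derivative is thus $\Tr[\dot\omega_tV_t]$, and in an eigenbasis of $\omega_t$ we obtain
\begin{equation}
-\frac d{dt}D(\omega_t\Vert\sigma)=\tau\sum_{i,k,l}|(\hat b_i)_{kl}|^2\,(B\lambda_l-A\lambda_k)\ln\frac{B\lambda_l}{A\lambda_k}~.\label{eq:production}
\end{equation}
The sums converge absolutely because $-\ln\omega_t$ is bounded by an affine function of the photon number. Also $D(\omega_t\Vert\sigma)\to0$ as $t\to\infty$, since the energy and the entropy both converge.

Now set $\Gamma_i(f)\equiv\sqrt\tau\,\Tr[Z_f^\dagger(B\hat b_i\omega_t-A\omega_t\hat b_i)]$. The operator in parentheses has entries $(\hat b_i)_{kl}(B\lambda_l-A\lambda_k)$. Completing the square entry by entry in \eqref{eq:form}, and using density, shows that the integrand of \eqref{eq:dual} is $L$ times \eqref{eq:production}. Finally, differentiate \eqref{eq:kernels} with respect to $\bar\zeta_i$ at $\zeta=0$. Since $\tau(B-A)=1$ and $\tau(Ab-Ba)=x$, we find
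\begin{equation}
\Gamma_i(f)=\sum_\xi\overline{f(\xi)}\left[x\,\xi_i\,\chi(-\xi)-(\bar\partial_i\chi)(-\xi)\right]~,
\end{equation}
which does not involve the channel.
\end{proof}

\subsection{Comparison by operator means}

The flow in Lemma~\ref{lem:flow} preserves regularity and condition (a). Theorem~\ref{thm:entropy} therefore follows if we prove that
\begin{equation}
\mathcal E_1\leq\mathcal E_2\label{eq:goal}
\end{equation}
for regular states. A degrading map would give $P_1\leq P_2$ and $Q_1\leq Q_2$, but these inequalities fail for nested channels. We bound each of $P_1$ and $Q_1$ by a mean of \textit{both} $P_2$ and $Q_2$ instead.

Let $r\equiv\beta_1(x)/\beta_2(x)\in(0,1)$, and define
\begin{equation}
\Lambda(u,v)\equiv r\,u^r\,\frac{v-u}{v^r-u^r}~.
\end{equation}
This is an operator mean, because $1/\Lambda(1,t)=\frac{\sin\pi r}{\pi r}\int_0^\infty\frac{y^r\,dy}{(y+t)(y+1)}$ is operator decreasing. The map $(u,v)\mapsto(\Lambda(u,v),\Lambda(v,u))$ multiplies both $v-u$ and $\ln(v/u)$ by $r$. It thus preserves the logarithmic mean:
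\begin{equation}
\ell\big(\Lambda(u,v),\Lambda(v,u)\big)=\ell(u,v)~.\label{eq:invariance}
\end{equation}
Given a polynomial $\pi(c,d)$, put $u_i\equiv B_i\pi(a_i,b_i)/L_i$ and $v_i\equiv A_i\pi(b_i,a_i)/L_i$. We call $\pi$ \textit{admissible} if these four numbers are positive and
\begin{equation}
u_1\leq\Lambda(u_2,v_2)~,\qquad v_1\leq\Lambda(v_2,u_2)~.\label{eq:admissible}
\end{equation}

\begin{lemma}\label{lem:means}
Suppose that $F_{c,d}=\sum_\iota\pi_\iota(c,d)S_\iota$, where the $S_\iota$ are positive forms and the $\pi_\iota$ are admissible. Then \eqref{eq:goal} holds.
\end{lemma}

\begin{proof}
Let $U_i\equiv B_iP_i/L_i$ and $V_i\equiv A_iQ_i/L_i$. For positive numbers $u,v$ we have $\Lambda(uS_\iota,vS_\iota)=\Lambda(u,v)S_\iota$. Monotonicity and superadditivity, applied to partial sums, then give $U_1\leq\Lambda(U_2,V_2)$ and $V_1\leq\Lambda(V_2,U_2)$. By monotonicity of $\ell$ and \eqref{eq:invariance},
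\begin{equation}
\mathcal E_1=\ell(U_1,V_1)\leq\ell\big(\Lambda(U_2,V_2),\Lambda(V_2,U_2)\big)=\ell(U_2,V_2)=\mathcal E_2~,
\end{equation}
as claimed.
\end{proof}

\bigskip
What remains is a family of scalar inequalities. For $-a_2<s<x$, define
\begin{equation}
\gamma(s)\equiv\ln\frac{G_2(s)}{G_1(s)}~,\qquad\delta(s)\equiv\beta_1(s)-r\beta_2(s)~,\qquad\psi(z)\equiv\ln\frac{r\sinh z}{\sinh rz}~.
\end{equation}
The function $\psi$ is even, with $\psi(0)=0$. It is convex, because $\psi''(z)=r^2/\sinh^2rz-1/\sinh^2z\geq0$.

\begin{lemma}\label{lem:scalar}
Let $j,k\geq0$ be integers and let $m=j-k$. The polynomial $(c+s)^j(d+s)^k$ is admissible if and only if
\begin{equation}
(j+k)\gamma(s)-|m\,\delta(s)|+\psi\big(m\beta_2(s)-\beta_2(x)\big)-\psi\big(\beta_2(x)\big)\geq0~.\label{eq:scalar}
\end{equation}
If $\gamma(s)\geq0$ and $\delta(s)\geq0$, then this holds for all $j$ and $k$.
\end{lemma}

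\begin{proof}
Put $z_i\equiv m\beta_i(s)-\beta_i(x)$, so that $z_1=rz_2+m\delta(s)$. Since $L=G\sinh\beta/\beta$, we have
\begin{equation}
(u_i,v_i)=\frac{\beta_i(x)}{\sinh\beta_i(x)}\,G_i(s)^{j+k}\,(e^{-z_i},e^{z_i})~.
\end{equation}
Substituting $\Lambda(e^{\mp z},e^{\pm z})=e^{\psi(z)\mp rz}$ into \eqref{eq:admissible} gives \eqref{eq:scalar}.

Now suppose that $\gamma(s),\delta(s)\geq0$, and consider $(j,k)=(1,0)$ first. Here $v_i-u_i=2(x-s)\beta_i(x)$. The pairs $(u_1,v_1)$ and $(\Lambda(u_2,v_2),\Lambda(v_2,u_2))$ therefore have the same positive difference. Their ratios are $e^{2z_1}$ and $e^{2rz_2}$, and $z_1\geq rz_2$. At a fixed positive difference, a larger ratio means that both entries are smaller, so \eqref{eq:admissible} holds.

Let $\Theta(t)\equiv t[\gamma(s)-\delta(s)]+\psi(t\beta_2(s)-\beta_2(x))-\psi(\beta_2(x))$. This function is convex, $\Theta(0)=0$, and we have just shown that $\Theta(1)\geq0$. Hence $\Theta\geq0$ at every non-negative integer. The left-hand side of \eqref{eq:scalar} is at least $\Theta(|m|)$, because $j+k\geq|m|$ and $\psi(z)$ increases with $|z|$.
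\end{proof}

\bigskip
\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Lemma~\ref{lem:calculus} in Appendix~\ref{app:mean} shows that $h_1(s)\leq h_2(s)$ implies $\gamma(s)\geq0$ and $\delta(s)\geq0$. Taking $s=0$, we see that every monomial $c^jd^k$ is admissible.

In case (a), $\chi$ is the Fourier transform of a probability measure, so $\chi(\zeta-\xi)$ is a positive semidefinite kernel. By the Schur product theorem, so is $\chi(\zeta-\xi)p^jq^k$. Expanding $e^{cp+dq}$ in powers of $c$ and $d$ and applying Lemma~\ref{lem:means} gives \eqref{eq:goal}.

For an arbitrary state, \eqref{eq:kernels} for the identity channel, whose interval is $[0,1]$, shows that $\chi(\zeta-\xi)e^q$ and $\chi(\zeta-\xi)e^p$ are positive semidefinite. We use the expansion
\begin{equation}
e^{cp+dq}=e^q\sum_{j\geq0}c^j\,\frac{p^j}{j!}+e^{p+q}\sum_{j\geq0,\,k\geq1}(c-1)^j(d-1)^k\,\frac{p^jq^k}{j!\,k!}~.
\end{equation}
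Every term again gives a positive form. It remains to check that $(c-1)^j(d-1)^k$ is admissible for $k\geq1$. In case (c) this follows from Lemmas~\ref{lem:scalar} and~\ref{lem:calculus} with $s=-1$. In case (b) it is proved in Appendix~\ref{app:13}. For case (d), Appendix~\ref{app:8} proves \eqref{eq:goal} directly.
\end{proof}

\section{Non-degraded broadcast channel}
\label{sec:broadcast}

A sender transmits independent, uniformly distributed classical messages $M_1,\dots,M_K$ to $K$ receivers over $n$ uses of a broadcast channel. The marginal channels $\N_1,\dots,\N_K$ are of the type above. The mean photon number, averaged over the codebook, is at most $N_S$ per use. Each receiver measures all of its own outputs jointly, and the average error probabilities must vanish as $n\to\infty$. We write $\mathcal C(N_S)$ for the capacity region, and $\mathcal C_{\rm coh}(N_S)\subseteq\mathcal C(N_S)$ for the capacity region when the codewords are mixtures of coherent states. Both depend only on the marginals.

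\subsection{Achievable rate region by coherent-state encoding}

We recall superposition coding with successive decoding \cite{YHD,SW,GSE,Guha}. Let $U_K\to\dots\to U_1=X$ be a Markov chain with $\E|X|^2\leq N_S$, let $U_{K+1}$ be constant, and let $Y_k$ be the output of $\N_k$ for the input $|X\rangle$. Then the rates
\begin{equation}
R_l\leq\min_{k\leq l}I(U_l;Y_k|U_{l+1})~,\qquad l=1,\dots,K~,\label{eq:superposition}
\end{equation}
belong to $\mathcal C_{\rm coh}(N_S)$. Continuous alphabets are reached by discretization, using continuity of entropy at bounded energy.

In \textit{Gaussian superposition coding}, $X$ is a sum of independent circular Gaussian layers. A layer of power $x'-x$ that lies above layers of total power $x$ carries at most $\varphi_k(x')-\varphi_k(x)$ to receiver $k$. Whatever the order of the layers, the rates therefore lie in the region (compare \cite{Tse})
\begin{equation}
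\G(N_S)\equiv\Big\{R\geq0:\ \sum_k\mu_kR_k\leq\int_0^{N_S}\max_k\mu_k\varphi_k'(x)\,dx\ \text{ for all }\mu\geq0\Big\}~.\label{eq:gaussian}
\end{equation}
The integral is concave in $N_S$, so time sharing with power control does not lead out of $\G(N_S)$.

\begin{theorem}\label{thm:achievable}
Suppose that each pair $(\N_k,\N_{k+1})$ is nested in the order \eqref{eq:nested}, with $h_k\leq h_{k+1}$. Then $\G(N_S)$ is the union, over $0=x_0\leq x_1\leq\dots\leq x_K=N_S$, of the regions
\begin{equation}
0\leq R_k\leq g(\tau_kx_k+\nu_k)-g(\tau_kx_{k-1}+\nu_k)~,\qquad k=1,\dots,K~,\label{eq:region}
\end{equation}
and it is achievable by Gaussian superposition coding.
\end{theorem}

\begin{proof}
Give layer $l$ the power $x_l-x_{l-1}$, and let $U_l$ be the sum of layers $l,\dots,K$. Then $I(U_l;Y_k|U_{l+1})=\varphi_k(x_l)-\varphi_k(x_{l-1})$. Lemma~\ref{lem:calculus} gives $\varphi_1'\geq\dots\geq\varphi_K'$, so \eqref{eq:superposition} reduces to \eqref{eq:region}.

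The same lemma shows that $\varphi_{k+1}'/\varphi_k'$ is non-decreasing, so $\varphi_{k+1}\circ\varphi_k^{-1}$ is increasing and convex. The union consists of those $R\geq0$ for which the recursion $t_1=R_1$, $t_{k+1}=R_{k+1}+\varphi_{k+1}(\varphi_k^{-1}(t_k))$ ends with $t_K\leq\varphi_K(N_S)$. It is thus closed and convex. The maximizing index in \eqref{eq:gaussian} can be chosen non-decreasing in $x$, so each inequality in \eqref{eq:gaussian} is attained by a point of the union. Hence the two regions coincide.
\end{proof}

\subsection{Outer bound for the capacity region}

\begin{theorem}\label{thm:capacity}
Under the hypotheses of Theorem~\ref{thm:achievable}, $\mathcal C_{\rm coh}(N_S)=\G(N_S)$ for every $N_S>0$. If, in addition, each pair $(\N_k,\N_{k+1})$ satisfies one of conditions (b)--(d) of Theorem~\ref{thm:entropy}, then $\mathcal C(N_S)=\G(N_S)$.
\end{theorem}

\begin{proof}
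We follow Bergmans' argument \cite{Bergmans,GSE}. Given a code, let $\rho^{(k)}$ be the codeword averaged over $M_1,\dots,M_k$. It is a function of the remaining messages, and it has finite energy. Fano's inequality and the Holevo bound, conditioned on $M_{k+1},\dots,M_K$, give
\begin{equation}
R_k\leq\E\,\Delta_k(\rho^{(k)})-\E\,\Delta_k(\rho^{(k-1)})+o(1)~.\label{eq:fano}
\end{equation}
Set $x_0=0$, and define $x_k\geq0$ by $\E\,\Delta_k(\rho^{(k)})=\varphi_k(x_k)$. We claim that
\begin{equation}
\E\,\Delta_k(\rho^{(k-1)})\geq\varphi_k(x_{k-1})~.\label{eq:step}
\end{equation}
For $k=1$ this says that $\E\,\Delta_1\geq0$. For $k>1$, apply \eqref{eq:main} to the pair $(\N_{k-1},\N_k)$ and the state $\rho^{(k-1)}$, with $x=x_{k-1}$, and average over the messages. Condition (a) is available whenever the codewords are mixtures of coherent states.

Concavity of entropy and \eqref{eq:step} give $x_{k-1}\leq x_k$. Thermal states maximize entropy at fixed energy, so $x_K\leq N_S$. Substituting \eqref{eq:step} into \eqref{eq:fano} places the rates within $o(1)$ of the closed region \eqref{eq:region}.
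\end{proof}

\section{Non-Gaussian encodings}
\label{sec:nongauss}

\subsection{Exactness of the threshold}

\begin{theorem}\label{thm:sharp}
Let $\N_1,\N_2$ be nested as in \eqref{eq:nested}, with $h_1>h_2$. Then $\mathcal C_{\rm coh}(N_S)$ contains a point outside $\G(N_S)$ for all sufficiently small $N_S>0$. If also $a_2+b_2\leq a_1+b_1$, then this is true for every $N_S>0$.
\end{theorem}

\begin{proof}
We perturb the Gaussian ensemble along Hermite polynomials, as in \cite{AZ}. Let $P_0$ be the circular Gaussian density of variance $N_S$, and let $f$ be a bounded real function with zero mean under $P_0$. Take $U=\pm1$ uniformly, and draw $X$ from $(1+\epsilon Uf)P_0$. The marginal of $X$ is $P_0$. Call either receiver $S$ and the other $T$. By \eqref{eq:superposition}, we can achieve
\begin{equation}
R_S=\varphi_S(N_S)-I(U;Y_S)~,\qquad R_T=\min\{I(U;Y_S),I(U;Y_T)\}~.\label{eq:pair}
\end{equation}

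Suppose that $\varphi_S'>\varphi_T'$ on $(0,N_S]$, and let $\lambda\leq1$ be the supremum of $\varphi_T'/\varphi_S'$ there. We claim that \eqref{eq:pair} lies outside $\G(N_S)$ whenever
\begin{equation}
I(U;Y_T)>\lambda\,I(U;Y_S)>0~.\label{eq:beat}
\end{equation}
If $\lambda<1$, then $\lambda R_S+R_T>\lambda\varphi_S(N_S)$, which violates \eqref{eq:gaussian}. If $\lambda=1$, then $R_S+R_T=\varphi_S(N_S)$ and $R_T>0$. For the weights $(1,1+t)$, the integral in \eqref{eq:gaussian} is $\varphi_S(N_S)+o(t)$, so that inequality fails for small $t>0$.

Next we compute the mutual informations. Given $U$, the output of a channel $\N$ is $\omega+\epsilon U\Omega_f$, where $\omega=\N(\theta_{N_S})$ and $\pm\Omega_f\leq\Vert f\Vert_\infty\,\omega$. The second-order expansion of the relative entropy is
\begin{equation}
I(U;Y)=\tfrac12\epsilon^2J(f)+O(\epsilon^3)~,\qquad J(f)\equiv\sum_{k,l}\frac{|(\Omega_f)_{kl}|^2}{\ell(\omega_{kk},\omega_{ll})}~,
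\end{equation}
with matrix elements in the number basis. Data processing gives $J(f)\leq\int f^2P_0$. Hence $J$ is continuous on $L^2(P_0)$, and we may evaluate it on polynomials and approximate them by bounded functions afterwards.

We need two choices of $f$. Let $A$ and $B$ be evaluated at $x=N_S$. For $fP_0=\partial P_0/\partial N_S$, the quantity $J$ is the Fisher information of a geometric distribution. For $fP_0=(\partial_\alpha^j+\partial_{\bar\alpha}^j)P_0$, the identity $[\hat b^\dagger,\omega]=\hat b^\dagger\omega/(\tau B)$ gives $\Omega_f=(-\sqrt\tau B)^{-j}\,\hat b^{\dagger j}\omega+\text{h.c.}$, and $\Tr[\omega\hat b^j\hat b^{\dagger j}]=j!\,(\tau B)^j$. The two values are
\begin{equation}
J=\frac1{AB}\qquad\text{and}\qquad J=\frac{2\,j!}{\ell(A^j,B^j)}~.
\end{equation}

Suppose first that $L_2(0)\geq L_1(0)$. Since $(\ln L)'=1/h$ and $h_1>h_2$, the ratio $L_2/L_1$ is strictly increasing near zero. For small $N_S$ we can thus take $S=1$, $T=2$, and $\lambda=L_1(0)/L_2(0)$. For the first choice of $f$, as $N_S\to0$,
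\begin{equation}
\frac{J_2}{J_1}\to\frac{a_1b_1}{a_2b_2}=\lambda\,\frac{h_1}{h_2}>\lambda~.
\end{equation}
So \eqref{eq:beat} holds for small $N_S$ and then small $\epsilon$.

Otherwise $L_2<L_1$ on $[0,N_S]$ for small $N_S$, and we take $S=2$ and $T=1$. For the second choice of $f$, we have $J_1/J_2\to\infty$ as $j\to\infty$, because $B_2>B_1$. So \eqref{eq:beat} holds again. Finally, $1/L(x)$ is the average over $t\in[a,b]$ of the decreasing, strictly convex function $1/(x+t)$. If $a_2+b_2\leq a_1+b_1$, then $L_2<L_1$ for all $x\geq0$, and the last argument applies at every energy.
\end{proof}

\bigskip
Combining Theorems~\ref{thm:capacity} and~\ref{thm:sharp} gives the threshold.

\begin{corollary}\label{cor:threshold}
For a nested pair \eqref{eq:nested}, Gaussian superposition coding achieves $\mathcal C_{\rm coh}(N_S)$ for every $N_S$ if and only if $h_1\leq h_2$. If $a_2\geq13$, then the same equivalence holds for the unrestricted capacity region $\mathcal C(N_S)$.
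\end{corollary}

\subsection{Amplifier with a lossy signal arm}

Consider the quantum-limited broadcast amplifier of \cite{QW}, with gain $\kappa>1$ and $\bar\kappa\equiv\kappa-1$, and let the signal pass through a pure loss of transmissivity $\eta>0$. The idler has $\tau=\nu=\bar\kappa$, and the signal has $\tau=\eta\kappa$ and $\nu=\eta\bar\kappa$. The pair is nested exactly when $\eta<\bar\kappa/(2\kappa-1)$, with the idler as receiver 1. The condition $h_1\leq h_2$ reads
\begin{equation}
\bar\kappa\,(1+\eta\bar\kappa)\ln\!\Big(1+\frac1{\eta\bar\kappa}\Big)\geq\kappa^2\ln\frac\kappa{\bar\kappa}~.
\end{equation}
For $\kappa=2$, the channel is non-degraded when $\eta<1/3$, and the threshold is $\eta_*\approx0.084$. Gaussian superposition coding is suboptimal at low energy for $\eta_*<\eta<1/3$. For $\eta\leq\eta_*$ it is optimal among coherent-state codes at every energy.

For any $\kappa$, condition (d) extends optimality to all quantum codes once $\eta$ is extremely small, although the signal channel never breaks entanglement. A more practical case is an amplifier at the end of a line of transmissivity $\eta_0$. The line divides all endpoints by $\eta_0$ and leaves the threshold unchanged. For $\kappa=2$ and $\eta_0\leq1/26$, condition (b) holds, and $\eta_*$ is the exact threshold for unrestricted senders.

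\subsection{Comparison with time sharing for many receivers}

Let $C_k\equiv\varphi_k(N_S)$. Every code satisfies $\sum_kR_k/C_k\leq K$, and time sharing achieves $\sum_kR_k/C_k=1$. The next theorem shows that the capacity region can approach the first extreme while $\G(N_S)$ approaches the second.

\begin{theorem}\label{thm:factor}
For every $K\geq2$ and $\epsilon\in(0,1)$, there are a phase-insensitive Gaussian broadcast channel with $K$ receivers and an energy $N_S>0$ with the following properties. The rates $R_k=(1-\epsilon)C_k$ are simultaneously achievable by on-off keying of coherent states and on-off photodetection. Every point of $\G(N_S)$ satisfies $\sum_kR_k/C_k\leq1+\epsilon$.
\end{theorem}

\begin{proof}
Let $M$ be large, and choose
\begin{equation}
\tau_k=M^{-2k}~,\qquad\nu_k=\exp(-M^k)~,\qquad N_S=\nu_K~.
\end{equation}
Since $\sum_k\tau_k<1$, these marginals are realized by a network of beamsplitters followed by additive noise on each arm. All limits below are for $M\to\infty$. On $[0,N_S]$ we have $\tau_kx\leq\nu_k$, and so $\varphi_k'(x)=(1+o(1))M^{-k}$ uniformly. Hence $C_k=(1+o(1))N_SM^{-k}$. The weights $\mu_k=1/C_k$ in \eqref{eq:gaussian} give the second claim.

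Set $\nu_0\equiv1$. Choose binary variables $U_1\leq\dots\leq U_{K+1}=1$ with $\Pr\{U_k=1\}=N_S/\nu_{k-1}$. They form a Markov chain. The sender transmits the coherent state of amplitude $U_1$, which costs $N_S$ photons on average. Let $Y_k$ now record whether detector $k$ clicks. The click probability is
\begin{equation}
1-\frac{e^{-\tau_kU_1/(1+\nu_k)}}{1+\nu_k}=\frac{\nu_k}{1+\nu_k}+t_kU_1~,\qquad t_k=(1-o(1))\tau_k~.
\end{equation}
Given $U_{k+1}=1$ it is at most $2\nu_k$, and given $U_k=1$ it is at least $t_k\nu_{k-1}$. The relative entropy between click probabilities $u$ and $v$ is at least $u\ln(u/v)-u$. Keeping only the term $U_k=1$ in the conditional mutual information, we find
\begin{equation}
I(U_k;Y_k|U_{k+1})\geq N_S\,t_k\left[\ln\frac{t_k\nu_{k-1}}{2\nu_k}-1\right]=(1-o(1))\,C_k~.\label{eq:onoff}
\end{equation}

This is now a classical broadcast channel. With superposition coding, receiver $k$ can decode $M_k,\dots,M_K$ jointly if $\sum_{l=k}^mR_l<I(U_k;Y_k|U_{m+1})$ for $k\leq m\leq K$ \cite{EGK}. By the Markov property, the right-hand side is at least \eqref{eq:onoff}. The left-hand side is at most $(1-\epsilon+o(1))C_k$, because $C_l=o(C_k)$ for $l>k$. All the conditions thus hold for large $M$.
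\end{proof}

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:entropy} has the same form as the minimum output-entropy theorems of \cite{DTG,DP,BM,EPnI}. The difference is that the linear map between the two outputs has negative noise $\tau_2(a_2-a_1)$, so it is not even positive. The inequality is a property of the states that the first channel can produce.

Several of our tools come from earlier work. The entropy production \eqref{eq:production} is a squared norm in the weighted logarithmic-mean metric of Carlen and Maas \cite{CM}. The proof of the EPnI \cite{EPnI} compares such norms by means of parallel sums, and we owe that strategy to it. There, the starting comparisons come from a physical beamsplitter and from the Hessian at a minimizer. Here they come from positive expansions of $F_{c,d}$ together with \eqref{eq:invariance}, and no minimizer is needed. Relative entropies at the two outputs of a non-degradable Gaussian channel have also been compared in recent work on low-noise quantum capacities \cite{Mele,Pirandola}. Those capacities require a comparison with constant one, whereas a broadcast region requires the sharp constant $L_1(x)/L_2(x)$ at every $x$.

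Two classical models help to explain the results. The capacity $\varphi(x)$ is the average of $\ln(1+x/t)$ over $t\in[a,b]$, so a bosonic receiver resembles a fading channel with state known only at the receiver. The capacity region of the fading broadcast channel is a long-standing problem \cite{TY}, and Abbe and Zheng showed that Hermite perturbations can improve on Gaussian inputs for it \cite{AZ}. At low photon number, the channel instead resembles a Poisson broadcast channel with dark counts \cite{LTU}. For that channel, Kim, Nachman, and El Gamal showed that superposition coding is optimal well beyond the degraded range \cite{KNE}. Theorem~\ref{thm:factor} operates in this regime, with each receiver reading a different scale of the pulse density. The converses for these classical models do not apply to collective quantum measurements.

\section{Conclusion}
\label{sec:conclusion}

We have found the exact condition under which Gaussian superposition coding is optimal at all energies for a non-degraded pair of single-mode phase-insensitive channels, and we have determined the capacity region when the condition holds. This is complete for coherent-state senders, and for unrestricted senders when $a_2\geq13$. We have also shown that non-Gaussian encodings can gain a factor approaching the number of receivers.

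Two questions remain. For unrestricted senders with $a_2<13$, the condition $h_1\leq h_2$ is still necessary, but we have proved it sufficient only under condition (c) or (d) of Theorem~\ref{thm:entropy}. We do not know whether nonclassical light helps in the remaining cases. For $h_1>h_2$, we have shown that the Gaussian region is too small at low energy, but we have not determined the capacity region.

\appendix

\section{Properties of the logarithmic mean}
\label{app:mean}

\begin{lemma}\label{lem:calculus}
Let the pair be nested, let $s>-a_2$, and suppose that $h_1(s)\leq h_2(s)$. On $[s,\infty)$, the ratios $L_2/L_1$ and $\beta_1/\beta_2$ are non-increasing, and $L_1\leq L_2$. For $x>s$, in the notation of Lemma~\ref{lem:scalar},
\begin{equation}
\delta(s)\geq0~,\qquad0\leq\psi(\beta_2(x))\leq\gamma(s)~.\label{eq:psi}
\end{equation}
\end{lemma}

\begin{proof}
Differentiation gives $(\ln L)'=1/h$ and $h'=2\beta\coth\beta-1$. The latter increases with $\beta$, and nesting gives $\beta_1<\beta_2$. Hence $h_1\leq h_2$ on $[s,\infty)$, and $L_2/L_1$ decreases to its limit $1$. Since $\beta=1/(2\tau L)$, the ratio $\beta_1/\beta_2$ is also non-increasing, which gives $\delta(s)\geq0$.

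Next, $\psi(\beta_2(x))=\Psi(x)$, where $\Psi\equiv\ln(L_2/G_2)-\ln(L_1/G_1)$. We have $\ln(h_2/h_1)=\gamma-\Psi$, so $\Psi(s)\leq\gamma(s)$. It remains to show that $\Psi'\leq0$. We compute
\begin{equation}
\Big(\ln\frac LG\Big)'=\ell\Big(\frac1B,\frac1A\Big)-\frac12\Big(\frac1B+\frac1A\Big)~.
\end{equation}
For $u<v$, the integral formula for $\ell$ gives $\partial_v\ell(u,v)\leq\frac12\leq\partial_u\ell(u,v)$. The right-hand side therefore decreases when $[A,B]$ is enlarged, and so $\Psi'\leq0$.
\end{proof}

\section{Arbitrary inputs under condition (b)}
\label{app:13}

We show that $(c-1)^j(d-1)^k$ is admissible for $k\geq1$ when $h_1\leq h_2$ and $a_2\geq13$. Put
\begin{equation}
y\equiv\ln\frac{b_2}{a_2}~,\qquad u\equiv\ln\frac{a_1}{a_2}~,\qquad v\equiv\ln\frac{b_2}{b_1}~,\qquad\varepsilon\equiv\frac{1-e^{-y}}{12}~.
\end{equation}
Let $\tilde y,\tilde u,\tilde v$ be the same logarithms after all four endpoints are lowered by one.

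We have $\ln h=\ln a+W(\ln(b/a))$, where $W(t)\equiv-\ln\int_0^1e^{-tz}dz$. Here $W(0)=0$ and $W'(0)=\frac12$. Moreover, $-W''(t)$ is the variance of a distribution on $[0,1]$ with density at least $e^{-t}$, so $-W''(t)\geq e^{-t}/12$. Integrating twice, and using concavity of $1-e^{-t}$, gives $W(y)\leq(1-\varepsilon)y/2$. The condition $h_1\leq h_2$ and concavity of $W$ now yield
\begin{equation}
u\leq W(y)-W(y-u-v)\leq(u+v)\frac{W(y)}y\leq\frac{u+v}{2(1+\varepsilon)}~.
\end{equation}
In particular, $v\geq u$.

The derivative of $\ln(t-1)$ with respect to $\ln t$ is $t/(t-1)$. On $[a_2,b_2]$ it is at least $w\equiv b_2/(b_2-1)>1$, and it is at most
\begin{equation}
\frac{a_2}{a_2-1}=w\left(1+\frac{1-e^{-y}}{a_2-1}\right)\leq w(1+\varepsilon)~,
\end{equation}
where we used $a_2\geq13$. Therefore $\tilde y\geq wy$, $\tilde v\geq wv$, and $\tilde u\leq w(u+v)/2$. Lemma~\ref{lem:calculus} also gives $r\leq\beta_1(0)/\beta_2(0)=1-(u+v)/y$. It follows that
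\begin{align}
2\gamma(-1)&=\tilde v-\tilde u\geq\tfrac12(v-u)=\gamma(0)\geq0~,\label{eq:B1}\\
2\gamma(-1)+2\delta(-1)&=(1-r)\tilde y-2\tilde u\geq0~.\label{eq:B2}
\end{align}

If $\delta(-1)\geq0$, then Lemma~\ref{lem:scalar} applies. Otherwise \eqref{eq:B2} gives $|\delta(-1)|\leq\gamma(-1)$, and the left-hand side of \eqref{eq:scalar} with $s=-1$ is at least
\begin{equation}
2\min\{j,k\}\,\gamma(-1)+\psi\big(m\beta_2(-1)-\beta_2(x)\big)-\psi\big(\beta_2(x)\big)~.
\end{equation}
For an integer $m\neq1$ this is non-negative, because $\beta_2(-1)>\beta_2(x)$ implies $|m\beta_2(-1)-\beta_2(x)|\geq\beta_2(x)$. For $m=1$ we have $\min\{j,k\}=k\geq1$. The expression is then at least $2\gamma(-1)-\psi(\beta_2(x))$, which is non-negative by \eqref{eq:B1} and \eqref{eq:psi} with $s=0$.

\section{Arbitrary inputs under condition (d)}
\label{app:8}

We prove \eqref{eq:goal} when $h_2\geq8b_1$, using analytic interpolation \cite{Stein} and a positive Fourier series in the manner of Bohr's inequality \cite{Bohr}. The expansions of $F_{c,d}$ in the monomials $c^j(d-1)^k$ and $(c-1)^jd^k$ both have positive forms as coefficients. Since $b_1\geq1$, they give $P_1,Q_1\leq F_{b_1,b_1}$, and hence $\mathcal E_1\leq F_{b_1,b_1}$. We will show that $F_{b_1,b_1}\leq\mathcal E_2$.

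Put $\tilde b\equiv b_2-2$. We have $\tilde b\geq\frac34b_2$, because $b_2\geq h_2\geq8$. Regard $F_{c,d}$ as a sesquilinear form, with $c$ and $d$ complex. The two expansions and the Cauchy--Schwarz inequality give
\begin{align}
|F_{c,d}(f,f')|^2&\leq P_2(f)P_2(f')\qquad\text{if }|c|\leq a_2,\ |d|\leq\tilde b~,\\
|F_{c,d}(f,f')|^2&\leq Q_2(f)Q_2(f')\qquad\text{if }|c|\leq\tilde b,\ |d|\leq a_2~.
\end{align}
Let $c_z\equiv a_2^{1-z}\tilde b^z$ and $d_z\equiv\tilde b^{1-z}a_2^z$. For fixed phases $\phi,\phi'$, let $F^z$ be the form at $(c_ze^{i\phi},d_ze^{i\phi'})$. For fixed $f,f'$, it is bounded and analytic on $0\leq\operatorname{Re}z\leq1$, and the two estimates hold on the two edges. By the three-lines theorem, $F^z$ extends to a bounded analytic family on the completion in the norm $P_2+Q_2$.

Work in the eigenbasis of the second output. Fix $t\in[0,1]$ and a finite matrix $Z$, and set $Z^z_{kl}\equiv(\lambda_l/\lambda_k)^{(z-t)/2}Z_{kl}$. The three-lines theorem, applied to $F^z(Z^{\bar z},Z^z)$, gives
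\begin{equation}
|F^t(Z,Z)|\leq\sum_{k,l}\lambda_l^{1-t}\lambda_k^t\,|Z_{kl}|^2~.\label{eq:stein}
\end{equation}
By density this holds for every $Z_f$. Now draw $t\in[0,1]$ with density proportional to $(A_2/B_2)^t$. By \eqref{eq:form}, the average of the right-hand side of \eqref{eq:stein} is $\mathcal E_2(f)$.

The distribution of $t$ lies, in stochastic order, between its value at $x=0$ and the uniform distribution. Hence $\E[a_2^{1-t}b_2^t]\geq h_2$ and $\E[b_2^{1-t}a_2^t]\geq L_2(0)\geq h_2$. Also $\sqrt{a_2b_2}\geq h_2$. Each of $\E\,c_t$, $\E\,d_t$, and the constant $\sqrt{c_td_t}$ is therefore at least $\frac34h_2\geq6b_1$. Jensen's inequality gives $m_{jk}\equiv\E[c_t^jd_t^k]\geq(6b_1)^{j+k}$. Since $\sum_{(j,k)\neq(0,0)}6^{-j-k}=11/25<1/2$, the function
\begin{equation}
1+2\operatorname{Re}\sum_{j,k\geq0,\ (j,k)\neq(0,0)}\frac{b_1^{j+k}}{m_{jk}}\,e^{-ij\phi-ik\phi'}
\end{equation}
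is a probability density with respect to uniform phases. Draw $(\phi,\phi')$ from it, independently of $t$. Then $\E[(c_te^{i\phi})^j(d_te^{i\phi'})^k]=b_1^{j+k}$ for all $j,k\geq0$. Because $F_{c,d}(f)$ is entire in $(c,d)$, we obtain $F_{b_1,b_1}(f)=\E\,F^t(f)$. By \eqref{eq:stein}, this is at most $\mathcal E_2(f)$.

\end{document}
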